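# On the Optimal Running Time for Fitting a Mixture of Linear Regressions with the Min-Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghosh, Mazumdar, Pal and Sen proposed fitting $k$ lines to an arbitrary dataset by minimizing the *min-loss*. In dimension $d$, their sub-sampling algorithm reaches additive error $\epsilon$ in time $\exp(\tilde O(k^2d/\epsilon^2))$. We determine how far this can be improved on bounded data. Random restarts need time only $\exp(O(k/\epsilon))$, and once $k\ge C/\sqrt\epsilon$, a list drawn without reading the data suffices.

Our main result is a matching lower bound. Unless 3-SAT can be solved in randomized time $2^{N^{1-\Omega(1)}}$, time $\exp((k/\epsilon)^{1-o(1)})$ is necessary all the way up to $k=c/\sqrt\epsilon$. This holds even if $k$ lines fit the data exactly and the output list may be longer by any constant factor. Hence the worst-case time over all $k$ is $\exp(\epsilon^{-3/2+o(1)})$, and the best additive error achievable in polynomial time on $n$ points is $(\log n)^{-2/3+o(1)}$. We also show that the $1/\sqrt d$ initialization radius of Ghosh et al. cannot be enlarged for bounded covariates unless FPT = W[1].

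## 1 Introduction

A mixture of linear regressions can be used for prediction without a generative model. Each of its $k$ lines proposes a label, and the learner pays the squared error of the best proposal. Ghosh et al. (2022) showed that empirical risk minimization (ERM) for this min-loss generalizes. The ERM problem is NP-hard (Yi et al., 2014), so they studied two algorithms. One searches the partitions of a sub-sample, and has additive error $\tilde O(1/\sqrt{\log n})$ in polynomial time when $k$ and $d$ are constant. The other is alternating minimization (AM), started within distance $O(1/\sqrt d)$ of the optimum.

The number of components plays two opposing roles. More lines mean more parameters to search for. More lines also make prediction easier, since $k$ evenly spaced guesses are within $O(1/k)$ of any bounded label. One might therefore expect the problem to become gradually easier as $k$ approaches $1/\sqrt\epsilon$.

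We show that it does not. The exponent of the running time grows linearly in $k$ up to $k=c/\sqrt\epsilon$. A constant factor later, the problem is trivial.

### 1.1 Summary of Contributions

The table omits factors polynomial in the input size. Its lower bounds are under Assumption 2.2.

| Number of lines | Time sufficient | Time necessary |
|---|---|---|
| $2\le k\le c/\sqrt\epsilon$ | $\exp(O(k/\epsilon))$ | $\exp((k/\epsilon)^{1-o(1)})$ |
| $k\ge C/\sqrt\epsilon$ | polynomial | — |
| worst case over $k$ | $\exp(O(\epsilon^{-3/2}))$ | $\exp(\epsilon^{-3/2+o(1)})$ |

**Two simple algorithms:** Random restarts and a data-oblivious list together give additive error $O(\min\{k/\log n,\,1/k^2\})$ in polynomial time, in every dimension (Section 3).

**A matching lower bound:** We encode a formula of size about $km$ in a dataset of dimension $O(m)$. Either $k$ lines fit the data exactly, or every list of $O(k)$ lines has loss $\Omega(\min\{1/k^2,1/m\})$. This is our main contribution. It also determines the dependence on $d$ (Section 4).

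**The initialization radius:** Ghosh et al. suggested that their $1/\sqrt d$ condition may be impossible to remove. We confirm this for bounded covariates and all polynomial-time algorithms, assuming FPT ≠ W[1] (Section 5).

### 1.2 Related Work

Exact fitting is NP-hard for two lines in high dimension (Yi et al., 2014; Lauer, 2016) and for many lines in the plane (Megiddo and Tamir, 1982). These results do not give the cost of additive error $\epsilon$. Ghosh and Mazumdar (2024) analyze AM and EM in the non-realizable setting, with Gaussian covariates and a warm start.

The closest running-time bounds that we know concern other objectives. Goel et al. (2021) train bounded, realizable networks of $k$ ReLUs in time $\exp(\tilde O(k^3/\epsilon))$, and give a conditional lower bound of $\exp(\Omega(1/\epsilon))$ for constant $k$. Cohen-Addad et al. (2026) and Karthik and Minzer (2026) prove conditional lower bounds of $\exp((k/\epsilon)^{1-o(1)})$ for $(1+\epsilon)$-approximate $k$-means.

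We use several known tools. The reduction starts from the PCP of Bafna et al. (2025), and its first step is the set-cover test of Lund and Yannakakis (1994). Reading labels from the large coefficients of a linear function, using anti-concentration, is familiar from hardness results for halfspaces (Feldman et al., 2012). The new step is an embedding that remains sound when $k^2\epsilon$ is constant.

Our upper bounds use a Gaussian shift estimate (Kuelbs et al., 1994), non-uniform quantization (Bennett, 1948), the greedy argument of Nemhauser et al. (1978), and enumeration of perceptron updates, as in Karnin et al. (2012).

## 2 Problem Formulation

A dataset $\{(x_i,y_i)\}_{i=1}^n\subset\mathbb R^d\times\mathbb R$ is *bounded* if $\|x_i\|\le1$ and $|y_i|\le1$ for all $i$. Repeated points are allowed. For a list of any length, define

$$L(\theta_1,\theta_2,\dots)=\frac1n\sum_{i=1}^n\min_j\,(y_i-\langle x_i,\theta_j\rangle)^2,\qquad \mathrm{OPT}_k=\min_{\|\theta_1\|,\dots,\|\theta_k\|\le1}L(\theta_1,\dots,\theta_k).$$

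**Definition 2.1.** An *$\epsilon$-solution* is a list of lines with loss at most $\mathrm{OPT}_k+\epsilon$. It has $k$ lines unless stated otherwise.

As in Theorem 4.7 of Ghosh et al., the lines we compete with have bounded norm, and the returned lines are unrestricted. We keep their boundedness assumption and drop their assumptions on the sizes and conditioning of the optimal parts.

Upper bounds count arithmetic operations and Gaussian samples. Finite precision suffices, since moving each line by at most $\eta$ changes $\sqrt L$ by at most $\eta$.

**Assumption 2.2.** For every $\eta>0$, no randomized algorithm decides the satisfiability of 3-CNF formulas with $N$ clauses in time $2^{O(N^{1-\eta})}$.

Hypotheses of this form appear as Almost ETH (Karthik and Minzer, 2026) and SH (MIT Hardness Group et al., 2026). We use neither ETH nor Gap-ETH. In particular, Assumption 2.2 is compatible with a $2^{o(N)}$ algorithm for 3-SAT.

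## 3 Algorithms in the Non-Realizable Setting

Throughout this section, the dataset is bounded and $0<\epsilon\le1$. The proofs are in Appendix B.

### 3.1 Random Restarts

**Algorithm 1.** Draw $\lceil3e^{8k/\epsilon}\rceil$ independent lists, each consisting of $k$ independent $\mathcal N(0,\frac\epsilon4I_d)$ vectors. Return the list with the smallest loss.

**Theorem 3.1.** *Algorithm 1 takes time $e^{O(k/\epsilon)}nd$ and returns an $\epsilon$-solution with probability at least $0.9$.*

A step of classical AM (partition, then least squares) never increases the loss. So AM run from these restarts has the same guarantee.

A logarithmically longer list removes $k$ from the exponent.

**Corollary 3.2.** *With probability at least $0.9$, a $2\epsilon$-solution with $1+\lceil k\ln(1/\epsilon)\rceil$ lines can be found in time $e^{O(1/\epsilon)}\mathrm{poly}(k)\,nd$.*

### 3.2 A Data-Oblivious List

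**Algorithm 2.** For $k\ge2$, let $h=\lfloor k/2\rfloor$ and $\mu_j=(h/j)^3-1$ for $j\in[h]$. Draw $w\sim\mathcal N(0,I_d)$ and return the lines $\pm\mu_jw$, padded with a zero line if $k$ is odd.

**Theorem 3.3.** *There is a universal constant $C_0$ such that Algorithm 2 returns a $(C_0/k^2)$-solution with probability at least $0.9$.*

Use Algorithm 2 if $k\ge\max\{2,\sqrt{C_0/\epsilon}\}$, and Algorithm 1 otherwise. This gives an $\epsilon$-solution in time $\exp(O(\epsilon^{-3/2}))\,nd+O(kd)$ for every $k$.

## 4 Lower Bounds

The main theorem is an unconditional reduction. Here the min-loss of a list of affine functions is defined as in Section 2.

**Theorem 4.1.** *For every integer $\rho\ge1$, there are constants $c,C>0$ and a deterministic algorithm with the following property. Its input is a 3-CNF formula $\Phi$ with $N\ge2$ clauses, together with integers $k\ge2$ and $m\ge1$ such that $km\ge CN\log^CN$. In time $\mathrm{poly}(km)$, it outputs a bounded dataset of dimension $d\le Cm$ such that:*

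1. *if $\Phi$ is satisfiable, then $\mathrm{OPT}_k=0$;*
2. *otherwise, every list of $\rho k$ affine functions, of any norms, has min-loss greater than $c\min\{1/k^2,\,1/m\}$.*

*Proof Sketch:* A PCP for $\Phi$ is divided among the lines. Each line stores $O(m)$ symbols in coefficients of size about $1/\sqrt m$. A datapoint names two lines and asks that one of them hold an allowed symbol at a given position.

The difficulty is soundness. An arbitrary line must come close to only a small multiple of a $1/k$ fraction of the labels by accident. When $k^2\epsilon$ is constant, a constant predictor already achieves this order, so we cannot lose even a logarithmic factor.

We give each intended line an *address* in a planar grid. The covariates are randomized so that an arbitrary line hits a datapoint with probability at most inversely proportional to its distance from the named address. On a planar grid these inverse distances have bounded average, whereas a one-dimensional grid would lose a factor $\log k$. Consequently, every affine function acts like a single intended line. The full proof is in Appendix A.

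**Corollary 4.2 (Running time).** *Suppose Assumption 2.2 holds. Fix $\rho\ge1$, $\eta>0$, and rationals $0\le\kappa\le\frac12$ and $0<\nu\le1$. For integers $u\ge4$, consider the bounded instances with*

$$\epsilon=c/u,\qquad k=\max\{2,\lfloor u^\kappa\rfloor\},\qquad d\le Cu^\nu .$$

*No randomized algorithm finds $\epsilon$-solutions with $\rho k$ lines on these instances in time $\exp(u^{\kappa+\nu-\eta})\,\mathrm{poly}(n)$, even if $\mathrm{OPT}_k=0$ is promised.*

Taking $\nu=1$ matches Theorem 3.1. Taking also $\kappa=\frac12$ gives the exponent $3/2$.

**Remark 4.3 (Dimension).** Searching a grid of mesh $\epsilon/(4\sqrt d)$ in the unit ball takes time $\exp(O(kd\log(2/\epsilon)))\,nd$. This matches Corollary 4.2 for $\nu<1$. So for polynomially related parameters with $k\le c/\sqrt\epsilon$, the logarithm of the optimal time is $(k\min\{d,1/\epsilon\})^{1\pm o(1)}$.

**Remark 4.4 (List size).** When $\kappa>0$ and $\nu=1$, the constant $\rho$ cannot be replaced by $O(\log(1/\epsilon))$, because of Corollary 3.2.

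**Corollary 4.5 (Polynomial time).** *On bounded data, additive error $O(\min\{k/\log n,\,1/k^2\})$ is achievable in randomized polynomial time. This is $O((\log n)^{-2/3})$ uniformly in $k$. Conversely, fix $\rho\ge1$ and $\eta>0$, and allow $\rho k$ output lines.*

1. *Under Assumption 2.2, error $(\log n)^{-1-\eta}$ is not achievable in polynomial time for $k=2$.*
2. *Under Assumption 2.2, no polynomial-time algorithm achieves error $(\log n)^{-2/3-\eta}$ for all $k$.*
3. *When $k$ is part of the input, error $c/k^2$ is NP-hard to achieve, even in a constant dimension that depends only on $\rho$.*

## 5 The Initialization Radius

Let $\theta_1^*,\dots,\theta_k^*$ minimize $L$ over all lists of $k$ lines. Following Ghosh et al., call this minimizer *$(\Delta,\lambda)$-separated*, where $\Delta>\lambda$, if every datapoint has absolute residual at most $\lambda$ on one line and at least $\Delta$ on all the others. A *warm start of radius $r$* is a list with $\|\theta_j^{(0)}-\theta_j^*\|\le r$ for all $j$.

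**Theorem 5.1.**

1. *Suppose a bounded dataset has a $(\Delta,\lambda)$-separated minimizer. Given $\Delta,\lambda,r$ and a warm start of radius $r$, an exact minimizer can be found in time $(2n+1)^{4kr^2/(\Delta-\lambda)^2}\mathrm{poly}(n,d,k)$.*
2. *Let $G$ be a graph on $p$ vertices, let $2\le t\le p$, and let $\delta\in(0,\frac1{2\sqrt t}]$ be rational. In polynomial time one can construct a bounded dataset with $k=2$, $d=p+1$ and mean-zero covariates, together with a pair of initial lines. Every minimizer for this dataset:*
   - *has norms in $[\frac13,1]$ and splits the data into equal halves;*
   - *is $(\delta/3,\ \delta/(40p^2))$-separated;*
   - *is within $2\delta\sqrt t$ of the initial pair, up to order;*
   - *yields a $t$-clique of $G$ by thresholding its coordinates, if $G$ has one.*

**Corollary 5.2.** *Fix a rational $K>0$. Consider bounded datasets with $k=2$, $\Delta\ge K/\sqrt d$ and $\lambda\le\Delta/2$. Exact ERM takes polynomial time from any radius $O(1/\sqrt d)$.*

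*For any computable, nondecreasing and unbounded function $R$, no deterministic polynomial-time algorithm succeeds from radius $R(d)/\sqrt d$, unless FPT = W[1]. For $R(d)=d^\eta$ with $\eta>0$, the problem is NP-hard.*

**Remark 5.3.** This addresses Remark 4.3 of Ghosh et al. in the bounded setting where it was posed. Ghosh and Mazumdar (2024) point out that the original AM analysis requires Gaussian covariates. For such covariates and sufficiently large separation, they obtain a constant radius.

The proofs for this section are in Appendix C.

## 6 Conclusion

Under Assumption 2.2, random restarts have the optimal exponent for additive min-loss minimization in high dimension, until a data-oblivious list takes over.

Three gaps remain. Our lower bounds lose a subpolynomial factor in the exponent. We do not determine the cost when the list is longer by a factor between a constant and $\log(1/\epsilon)$. Finally, our algorithms use the freedom to return lines of large norm, so only our lower bounds carry over when the output must lie in the unit ball.

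# Appendix

## A Proofs from Section 4

A *label cover* instance is a bipartite multigraph $(V_1,V_2,E)$ with a map $\pi_e:[q]\to[q]$ on each edge. A labeling of the vertices satisfies $e=(v_1,v_2)$ if $\pi_e$ sends the label of $v_1$ to the label of $v_2$. The *value* is the largest fraction of edges that a labeling satisfies.

**Theorem A.1** (Bafna et al., 2025, Theorem 1.2). *For every $s_0>0$ there are constants $q,C$ and a polynomial-time reduction from 3-CNF formulas with $N$ clauses to label cover instances with alphabet $[q]$ and at most $CN\log^CN$ edges. Satisfiable formulas give value $1$, and unsatisfiable formulas give value at most $s_0$.*

We have made the two alphabets equal by duplicating left labels or adding unused right labels.

Apply the theorem to $\Phi$ with $s_0=1/(576\rho^2)$, and delete isolated vertices. Replicate all edges equally often, so that $M=|E|$ satisfies $km\le M\le2km$.

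### A.1 A Covering Problem

Replace each vertex $v$ by $\deg v$ *copies* $(v,0),\dots,(v,\deg v-1)$. Each side then has $M$ copies.

Let $h=\lfloor k/2\rfloor\ge k/3$. On each side, divide the copies as evenly as possible among $h$ *slots*. Since $M/h\le6m$, the copies within a slot can be given distinct *positions* in $[6m]$.

A random *test* consists of three independent uniform choices: an edge $e=(v_1,v_2)$, an integer $\ell\in[M]$, and a set $T\subseteq[q]$. For $g\in\{1,2\}$, let $\bar v_g=(v_g,\ \ell\bmod\deg v_g)$, and let $j_g$ and $i_g$ be the slot and position of this copy. Put

$$T_1=\pi_e^{-1}(T),\qquad T_2=[q]\setminus T.$$

A given copy of $v$ is selected with probability at most $\frac{\deg v}{M}\cdot\frac{\lceil M/\deg v\rceil}{M}\le\frac2M$. Hence, for each side $g$ and slot $j$,

$$\Pr[j_g=j]\le\frac{12m}{M}\le\frac{12}k. \tag{1}$$

A *card* is a triple $(g,j,\psi)$ consisting of a side, a slot and a map $\psi:[6m]\to[q]$. It *passes* the test if $j=j_g$ and $\psi(i_g)\in T_g$.

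**Lemma A.2.** *If $\Phi$ is satisfiable, there are $2h$ cards such that every test is passed by one of them. Otherwise, for any $\rho k$ cards, the probability that none passes is at least $p_0:=2^{-q-2}$.*

*Proof.* Suppose first that there is a satisfying labeling. For each side and slot, take a card that records the labels of the copies in that slot, with arbitrary values at unused positions. If the label of $v_2$ lies in $T$, the card for $(1,j_1)$ passes. Otherwise the card for $(2,j_2)$ passes.

Now suppose the value is at most $s_0$. Any labeling of the copies satisfies $\pi_e$ on $(\bar v_1,\bar v_2)$ with probability at most $s_0$. This is because, for each fixed $\ell$, it induces a labeling of the original vertices.

Fix $\rho k$ cards. Let $A(\bar v)$ be the set of labels assigned to the position of $\bar v$ by the cards of its side and slot. By (1),

$$\mathbb E\big[|A(\bar v_1)|+|A(\bar v_2)|\big]\le12\rho.$$

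With probability at least $1/2$, this sum is at most $24\rho$, and then $|A(\bar v_1)|\,|A(\bar v_2)|\le144\rho^2$.

Let $D$ be the event that $\pi_e(A(\bar v_1))$ and $A(\bar v_2)$ are disjoint. Label each copy independently and uniformly from its set, or arbitrarily if the set is empty. If $\Pr[D]<1/4$, this labeling succeeds with probability greater than $\frac14\cdot\frac1{144\rho^2}=s_0$, which is impossible. So $\Pr[D]\ge1/4$.

Given $(e,\ell)$, we have $T=A(\bar v_2)$ with probability $2^{-q}$. If this happens and $D$ holds, no card passes. ∎

### A.2 The Dataset

Let $s=\lceil\sqrt h\rceil$, so that $s^2\le2h\le k$. Choose distinct *addresses* $a_1,\dots,a_h\in\{\frac1s,\frac2s,\dots,1\}^2$. At most $8r$ grid points are at $\ell_\infty$-distance exactly $r/s$ from a given one. Thus, for every $j$,

$$\sum_{j'\ne j}\frac1{\|a_j-a_{j'}\|_\infty}\le\sum_{r=1}^{s}8r\cdot\frac sr\le8k. \tag{2}$$

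Put $\delta=1/\lceil\sqrt m\rceil$, so that $\frac1{2m}\le\delta^2\le\frac1m$. Let $H=4\rho k/p_0$ and $\Gamma=\{\frac1H,\frac2H,\dots,1\}$.

To generate a datapoint, draw a test. Then draw, independently and uniformly, a label $y\in\Gamma$ and, for each side $g$, variables $\xi_g\in\Gamma^2$ and $\zeta_{g,0},\dots,\zeta_{g,q}\in\Gamma$.

The covariate $x$ has one block for each side. The table describes block $g$. Its last column names the coefficients of an arbitrary affine function $f$ on these coordinates.

| Coordinates | Value in $x$ | Coefficient in $f$ |
|---|---|---|
| one carrier coordinate | $y-\langle a_{j_g},\xi_g\rangle-\delta\zeta_{g,0}$ | $\beta_g$ |
| two address coordinates | $\xi_g$ | $\alpha_g\in\mathbb R^2$ |
| $(i,\sigma)\in[6m]\times[q]$ | $\mathbf 1[i=i_g]\,\big(\zeta_{g,0}+\mathbf 1[\sigma\notin T_g]\,\zeta_{g,\sigma}\big)$ | $\varphi_g(i,\sigma)$ |

The dataset lists all outcomes of this experiment. It has $M^22^qH^{2q+7}=\mathrm{poly}(km)$ points, in dimension $6+12qm$. We rescale it at the end.

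Expanding $f(x)$ gives

$$
\begin{aligned}
f(x)-y={}&f(0)+(\beta_1+\beta_2-1)\,y+\sum_{g=1}^2\langle\alpha_g-\beta_ga_{j_g},\,\xi_g\rangle\\
&+\sum_{g=1}^2\Big[\Big(\sum_{\sigma\in[q]}\varphi_g(i_g,\sigma)-\beta_g\delta\Big)\zeta_{g,0}+\sum_{\sigma\notin T_g}\varphi_g(i_g,\sigma)\,\zeta_{g,\sigma}\Big].
\end{aligned}\tag{3}
$$

**Lemma A.3 (From cards to lines).** *For every card there is a vector $\theta$ with $\|\theta\|\le3$ such that $\langle\theta,x\rangle=y$ whenever the card passes the test.*

*Proof.* For the card $(g,j,\psi)$, take $\beta_g=1$, $\alpha_g=a_j$ and $\varphi_g(i,\sigma)=\delta\,\mathbf 1[\sigma=\psi(i)]$. Set the other block to zero. Then $\|\theta\|^2\le1+2+6m\delta^2\le9$. If the card passes, every coefficient in (3) vanishes. ∎

**Lemma A.4 (From lines to cards).** *For every affine function $f$ there is a card such that, for all $\tau>0$,*

$$\Pr\big[\,|f(x)-y|\le\tau\text{ and the card fails}\,\big]\le\frac1H+1536\,\tau+\frac{192\,q\,\tau}{k\delta}.$$

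*Proof.* Condition on the test. Then (3) is an affine function of independent variables that are uniform on $\Gamma$. Let $B$ be the largest absolute coefficient of one of these variables.

If $B>0$, fix all the other variables. The event $|f(x)-y|\le\tau$ then confines the remaining variable to an interval of length $2\tau/B$. Therefore

$$\Pr\big[\,|f(x)-y|\le\tau\mid\text{test}\,\big]\le\frac1H+\frac{2\tau}B. \tag{4}$$

If $|\beta_1+\beta_2|<1/2$, the coefficient of $y$ gives $B\ge1/2$ for every test, and any card works.

Otherwise, choose $g$ with $|\beta_g|\ge1/4$. Let $a_j$ be an address nearest to $\alpha_g/\beta_g$ in $\ell_\infty$, and let $\psi(i)$ maximize $|\varphi_g(i,\cdot)|$. The card $(g,j,\psi)$ can fail in two ways.

*Case 1: $j_g=j'\ne j$.* By the choice of $j$ and the triangle inequality,

$$\|\alpha_g/\beta_g-a_{j'}\|_\infty\ge\tfrac12\|a_j-a_{j'}\|_\infty.$$

The coefficients of $\xi_g$ therefore give $B\ge\|a_j-a_{j'}\|_\infty/8$. By (1) and (2), these tests contribute at most $\frac{12}k\cdot16\tau\cdot8k=1536\,\tau$ to the expectation of $2\tau/B$.

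*Case 2: $j_g=j$ and $\psi(i_g)\notin T_g$.* Now $\varphi_g(i_g,\psi(i_g))$ is itself a coefficient in (3). By the choice of $\psi$, it follows that $|\varphi_g(i_g,\sigma)|\le B$ for all $\sigma$. Using also the coefficient of $\zeta_{g,0}$, we get

$$\frac\delta4\le|\beta_g|\delta\le\Big|\sum_\sigma\varphi_g(i_g,\sigma)-\beta_g\delta\Big|+qB\le2qB.$$

So $B\ge\delta/(8q)$. By (1), these tests contribute at most $\frac{12}k\cdot\frac{16q\tau}\delta$.

Summing (4) over the failed tests, weighted by their probabilities, proves the lemma. ∎

### A.3 Proof of Theorem 4.1

If $\Phi$ is satisfiable, Lemmas A.2 and A.3 give $2h\le k$ lines of norm at most $3$ with zero loss.

Suppose $\Phi$ is unsatisfiable, and fix any $\rho k$ affine functions. Take their cards from Lemma A.4, and set

$$\tau=\frac{p_0}{7000\,\rho q}\min\Big\{\frac1k,\ \delta\Big\}.$$

By Lemma A.2, all the cards fail with probability at least $p_0$. The probability that some function is within $\tau$ of $y$ while its own card fails is at most

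$$\frac{\rho k}H+1536\,\rho k\tau+\frac{192\,\rho q\tau}\delta\le\frac{p_0}4+\frac{1728}{7000}\,p_0\le\frac{p_0}2.$$

So on at least a $p_0/2$ fraction of the data, every function misses the label by more than $\tau$. The min-loss is therefore at least $p_0\tau^2/2=\Omega_\rho(\min\{1/k^2,1/m\})$.

It remains to rescale. We have $\|x\|^2\le2(9+2+4q)\le(6q)^2$. Replace each point $(x,y)$ by $\big(\frac{x}{6q},\frac{y}{18q}\big)$, which makes the dataset bounded. A line $\theta$ corresponds to $\theta/3$, intercepts are divided by $18q$, and all losses are divided by the constant $(18q)^2$. Both claims follow. ∎

### A.4 Proofs of the Corollaries

*Proof of Corollary 4.2.* We may assume $\eta<\kappa+\nu$. Given $\Phi$, take the least $u\ge4$ for which $k=\max\{2,\lfloor u^\kappa\rfloor\}$ and $m=\lfloor u^\nu\rfloor$ satisfy $km\ge CN\log^CN$. Then $u^{\kappa+\nu}=O(N\log^CN)$. Also $k^2\le u$ and $m\le u$, so the loss in part 2 of Theorem 4.1 exceeds $\epsilon=c/u$.

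Run the supposed algorithm on the dataset for its allotted time, and accept if it returns at most $\rho k$ lines with loss at most $\epsilon$. This decides $\Phi$ in time

$$\exp\big(N^{1-\eta/(\kappa+\nu)}\,\mathrm{polylog}\,N\big),$$

contradicting Assumption 2.2. ∎

*Proof of Corollary 4.5.* Run Algorithm 1 with $\epsilon=8k/\ln n$, which takes $3n$ restarts. If this $\epsilon$ exceeds $1$, use zero lines instead. Return the better of the result and the output of Algorithm 2. (For $k=1$, use least squares.) This gives the stated error, and

$$\min\{k/\log n,\ 1/k^2\}\le(k/\log n)^{2/3}(1/k^2)^{1/3}=(\log n)^{-2/3}.$$

For parts 1 and 2, use the instances from the preceding proof with $\nu=1$, and with $\kappa=0$ and $\kappa=\frac12$ respectively. Repeat every point $2^z$ times, where $z=\lceil u^{1+\kappa-\eta'}\rceil$. This changes no loss and ensures $\log_2n\ge z$. For sufficiently small $\eta'>0$,

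$$(\log n)^{-1/(1+\kappa)-\eta}=o(1/u).$$

A polynomial-time algorithm with this error would thus decide $\Phi$ in time $2^{O(z)}\mathrm{poly}(u)$. Since $u^{1+\kappa}=O(N\log^CN)$, this contradicts Assumption 2.2.

For part 3, apply Theorem 4.1 with $m=1$ and $k=\max\{2,\lceil CN\log^CN\rceil\}$. ∎

## B Proofs from Section 3

**Lemma B.1.** *Let $F(\theta)$ be the average squared error of a single line on a nonempty bounded dataset, and let $\|\theta^*\|\le1$. If $\theta\sim\mathcal N(0,\frac\epsilon4I)$, then*

$$\Pr[F(\theta)\le F(\theta^*)+\epsilon]\ge\tfrac14e^{-6/\epsilon}\ge e^{-8/\epsilon}.$$

*Proof.* Write $\sigma^2=\epsilon/4$. We have

$$F(\theta^*+z)=F(\theta^*)+\langle\nabla F(\theta^*),z\rangle+z^\top\Sigma z,$$

where $\Sigma$ is the second-moment matrix of the covariates and $\operatorname{tr}\Sigma\le1$.

By Markov's and Chebyshev's inequalities, the symmetric set

$$\{z:\ z^\top\Sigma z\le4\sigma^2,\ |\langle\theta^*,z\rangle|\le2\sigma\}$$

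has $\mathcal N(0,\sigma^2I)$-measure at least $1/2$. Its subset $W$ on which $\langle\nabla F(\theta^*),z\rangle\le0$ therefore has measure at least $1/4$. On $\theta^*+W$ we have $F\le F(\theta^*)+\epsilon$.

For $z\in W$, the ratio of the Gaussian densities at $\theta^*+z$ and at $z$ is

$$\exp\Big(-\frac{\|\theta^*\|^2+2\langle\theta^*,z\rangle}{2\sigma^2}\Big)\ge\exp\Big(-\frac2\epsilon-\frac4{\sqrt\epsilon}\Big)\ge e^{-6/\epsilon}.$$

Integrating over $W$ proves the lemma. ∎

*Proof of Theorem 3.1.* Partition the data according to a list that attains $\mathrm{OPT}_k$, and apply Lemma B.1 to each nonempty part. With probability at least $e^{-8k/\epsilon}$, the $j$th line of a restart has excess error at most $\epsilon$ on the $j$th part, for all $j$ simultaneously. Such a restart is an $\epsilon$-solution. All restarts fail with probability at most $e^{-3}<0.1$. ∎

*Proof of Corollary 3.2.* Draw a pool of $\lceil e^{8/\epsilon}\ln(10k)\rceil$ vectors from $\mathcal N(0,\frac\epsilon4I)$. By Lemma B.1 and a union bound, with probability at least $0.9$ the pool contains an $\epsilon$-solution $Q$ with at most $k$ lines.

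Start from $S=\{0\}$, which has loss at most $1$. Repeatedly add the pool vector that lowers the loss most. Comparing the losses point by point shows that

$$L(S)-L(Q)\le\sum_{\theta\in Q}\big(L(S)-L(S\cup\{\theta\})\big).$$

So each step multiplies the positive part of $L(S)-L(Q)$ by at most $1-1/k$. After $\lceil k\ln(1/\epsilon)\rceil$ steps, it is at most $\epsilon$. ∎

*Proof of Theorem 3.3.* The list contains the zero line, since $\mu_h=0$. Every point therefore has loss at most $1$, and we may assume $h\ge2$.

Fix a point $(x,y)$. By symmetry, assume $y\ge0$. Let $y'=\min\{y,\|x\|\}$. Every line of norm at most $1$ has loss at least $(y-y')^2$ at this point. Let $X$ be the positive part of the amount by which the list's loss at this point exceeds $(y-y')^2$. We show that $\mathbb EX=O(1/k^2)$.

If $y'=0$, then $X=0$. Otherwise, let $Z=|\langle w,x\rangle|/\|x\|$, which is the absolute value of a standard Gaussian. The predictions of the list include $\mu_jZ\|x\|$ for all $j$. Put $\mu=y'/(Z\|x\|)\le1/Z$.

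The event $\mu>\mu_1$ implies $Z<1/(h^3-1)$. It therefore has probability at most $1/(h^3-1)$, and $X\le1$ on it.

Outside this event, $\mu_{j+1}<\mu\le\mu_j$ for some $j<h$, and

$$\mu_j-\mu_{j+1}\le\frac{3h^3}{j^4}\le\frac{48h^3}{(j+1)^4}=\frac{48}h(1+\mu_{j+1})^{4/3}\le\frac{48}h\Big(1+\frac1Z\Big)^{4/3}.$$

The prediction $\hat y=\mu_jZ\|x\|$ satisfies $0\le\hat y-y'\le Z(\mu_j-\mu_{j+1})$. Since also $y\ge y'$, we have $(y-\hat y)^2\le(y-y')^2+(\hat y-y')^2$. Hence

$$\mathbb EX\le\frac1{h^3-1}+\frac{48^2}{h^2}\,\mathbb E\big[Z^{-2/3}(1+Z)^{8/3}\big]=O(1/k^2).$$

The last expectation is finite because $z^{-2/3}$ is integrable at $0$. Averaging over the dataset and applying Markov's inequality completes the proof. ∎

## C Proofs from Section 5

*Proof of Theorem 5.1, part 1.* Let $\gamma=(\Delta-\lambda)/2$, and start from $\theta=\theta_j^{(0)}$. Suppose $|\langle x_i,\theta-\theta_j^*\rangle|\ge\gamma$ for some $i$. Then one of the updates $\theta\leftarrow\theta\pm\gamma x_i$ decreases $\|\theta-\theta_j^*\|^2$ by at least $\gamma^2$.

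So some sequence of at most $\lfloor r^2/\gamma^2\rfloor$ updates makes every prediction differ from that of $\theta_j^*$ by less than $\gamma$. When this holds for all $j$, the lines induce the optimal partition, because $\lambda+\gamma=\Delta-\gamma$. Least squares on each part then gives a minimizer.

There are at most $(2n+1)^{k\lfloor r^2/\gamma^2\rfloor}$ choices of update sequences. Try them all and return the best result. ∎

*Proof of Theorem 5.1, part 2.* Let $e_0,e_1,\dots,e_p$ be the standard basis. Put $\omega=1/(50p^3)$ and $\lambda_0=5p\omega\delta=\delta/(10p^2)$. The *base points* are:

- (i) $(e_0,\ 1)$;
- (ii) $(e_v-\delta e_0,\ \delta)$ for each vertex $v\in[p]$;
- (iii) $\big(e_0+\frac1p\sum_ve_v,\ 1+2\delta t/p\big)$;
- (iv) $\big(e_0+\varsigma\omega(e_u+e_v),\ 1+\varsigma\omega\delta\big)$ for each non-edge $\{u,v\}$ and each sign $\varsigma=\pm1$.

For each base point $(x,y)$, the dataset contains both $(x,y)$ and its mirror $(-x,y)$. The covariates thus have mean zero, and all labels are at least $\delta$. We work with the total loss $nL$ and rescale at the end.

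*Intended solutions.* For $U\subseteq[p]$, let $\theta_U=e_0+2\delta\sum_{v\in U}e_v$. Let $c_{uv}=3$ if $u,v\in U$, and $c_{uv}=1$ otherwise. Write $F$ for the number of non-edges of $G$, and $F(U)$ for the number inside $U$.

If $|U|=t$, the pair $(\theta_U,-\theta_U)$ fits (i)–(iii) and their mirrors exactly. On each of the four points belonging to a non-edge, one of its lines has absolute residual $\omega\delta c_{uv}$. Its total loss is therefore at most

$$4\omega^2\delta^2\,(F+8F(U))\le18p^2\omega^2\delta^2\le\lambda_0^2. \tag{5}$$

*Structure of a minimizer.* A minimizer $(\theta,\theta')$ exists, because $L$ is a minimum of finitely many least-squares objectives. By (5), it fits every point within $\lambda_0$.

So at each base point, one line predicts within $\lambda_0$ of $y$, and the other predicts within $\lambda_0$ of $-y$. It follows that the two lines split the data equally and are $(2\delta-\lambda_0,\lambda_0)$-separated.

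By (i), we may order the lines so that $|\theta_0-1|\le\lambda_0$ and $|\theta_0'+1|\le\lambda_0$. Let $U$ be the set of vertices at whose base point (ii) the line $\theta$ predicts near $+\delta$. Then

$$\|\theta-\theta_U\|_\infty\le2\lambda_0,\qquad\|\theta'+\theta_U\|_\infty\le2\lambda_0. \tag{6}$$

In particular, $U$ can be read off by thresholding. Moreover, $\theta$ is the line that fits the base points (iii) and (iv).

Point (iii) now gives $2\delta\,\big||U|-t\big|/p\le4\lambda_0$, so $|U|=t$. By (6), the lines $\theta$ and $\theta'$ are within $2\delta\sqrt t+2\lambda_0\sqrt{p+1}\le3\delta\sqrt t$ of $e_0$ and $-e_0$ respectively. Since $\|\theta_U\|\le\sqrt2$, their norms lie in $[1-\lambda_0,\,2]$.

*Recovering a clique.* Fix a non-edge $\{u,v\}$, and put $A=\theta_0-1$ and $B=\omega(\theta_u+\theta_v-\delta)$. By (6), the two base points of this non-edge cost

$$(A+B)^2+(A-B)^2\ge2B^2\ge2\omega^2(c_{uv}\delta-4\lambda_0)^2\ge2\omega^2\delta^2c_{uv}^2(1-p^{-2}).$$

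The same bound holds for their mirrors, with $-\theta'$ in place of $\theta$. The total loss is therefore at least

$$4\omega^2\delta^2(F+8F(U))(1-p^{-2}).$$

If $F(U)\ge1$, this exceeds $4\omega^2\delta^2F$, because $F+8<8p^2$. By (5), a $t$-clique achieves total loss at most $4\omega^2\delta^2F$. So if $G$ has a $t$-clique, then $U$ is one.

*Rescaling.* Replace $(x,y)$ by $(x/2,y/4)$, which makes the dataset bounded. Lines are divided by $2$ and residuals by $4$. With the initial pair $\pm e_0/2$, all the stated bounds follow. ∎

*Proof of Corollary 5.2.* For radius $O(1/\sqrt d)$, the exponent in part 1 of Theorem 5.1 is constant.

For the converse, take an instance $(G,t)$ of Clique with $t\ge2$. Add isolated vertices until $d=p+1$ satisfies $d\ge144K^2t$ and $R(d)\ge12K\sqrt t$. The number of added vertices is bounded by a computable function of $t$. It is polynomial in $t$ when $R(d)=d^\eta$.

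Apply part 2 with

$$\delta=\frac{3K}{\lfloor\sqrt d\rfloor}\le\frac{6K}{\sqrt d}\le\frac1{2\sqrt t}.$$

The resulting instance has $\Delta\ge K/\sqrt d$, $\lambda\le\Delta/2$, and a warm start of radius $2\delta\sqrt t\le R(d)/\sqrt d$. Solving it decides whether $G$ has a $t$-clique. Clique is NP-hard, and it is W[1]-hard with parameter $t$, so both claims follow. ∎
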